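# Sharp limits on the stability and control of escape-mediated rhythms of identical inhibitory cells in the singular limit

Claude

*Autonomous unpublished manuscript*

Yu, Rubin and Thomas found that the symmetric rhythm of three mutually inhibitory planar relaxation oscillators is unstable when its transitions occur by intrinsic escape. We determine how much of this obstruction survives if the cell model can be chosen freely. We consider splay states of $N\ge3$ identical cells with equal all-to-all inhibition and escape transitions, in the singular limit, allowing any finite number of slow variables and arbitrary smooth kinetics. Stable splay states then exist, but their largest nontrivial Floquet multiplier has modulus at least a positive constant $\rho_N^+$ that depends only on $N$. We identify the best constant through the conformal modulus of an explicit quadrilateral and show that $1-\rho_N^+\sim\pi^2/(2N)$.

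We also find all first-order patterns of phase-duration response to a single tonic drive that are compatible with linear stability in this class. Independent modulation of silent phases is possible for every $N$. Independent modulation of active phases is possible if and only if $N$ is odd, and it forces a multiplier of modulus at least $\rho_N^-$, where $1-\rho_N^-\sim\pi^4/(8N^3)$.

## 1 Introduction

A central pattern generator has to return to its rhythm after a disturbance, and it has to let control signals adjust the durations of individual phases. In inhibitory circuits, both abilities depend on how activity passes between cells. Either the active cell *releases* a suppressed one, or a suppressed cell *escapes* and shuts the active one off (Wang and Rinzel, 1992; Skinner et al., 1994). In two-cell circuits, escape allows each drive to tune its own cell's silent phase almost independently (Daun et al., 2009). Escape also underlies a recent model of stick insect stepping (Aminzare and Rubin, 2025).

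Yu, Rubin and Thomas (2022) studied these questions for three identical cells, each with one slow variable. They found independent active phase modulation under release but not under escape, and nearly independent silent phase modulation under synaptic escape. Under intrinsic escape, they found that the equal-duration rhythm is unstable in the singular limit. They suggested that such conclusions might depend on the size of the circuit, and possibly on its parity.

Real neurons have many slow currents, so these limitations might merely reflect a small cell model. In this paper, we keep the symmetric architecture and the singular limit, and optimize over all cell models. Additional slow variables can remove the instability. However, they cannot make recovery arbitrarily fast once $N\ge3$, and we find the exact limit. For large $N$, the slowest perturbation needs at least $(2/\pi^2+o(1))N$ full cycles to decay by a factor of $e$.

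Parity also matters. Stable splay states with independent active phase modulation exist precisely for odd $N$, and their recovery time is at least $(8/\pi^4+o(1))N^3$ cycles.

Our method turns stability into the statement that a meromorphic function omits a value. This idea comes from simultaneous stabilization in control theory (Blondel et al., 1995). The closest mathematical precedent is the work of Bergweiler and Eremenko (2013), whose extremal covering maps are the model for ours. The lower bound uses the metric comparison method of Ahlfors (1938).

Section 2 describes the circuits. Section 3 states the results and derives them from three lemmas. Section 4 discusses related work and limitations. The appendices contain the remaining proofs.

## 2 Model systems

### 2.1 Escape circuits

**Equations.** Cell $i\in\{1,\dots,N\}$ has slow variables $y_i\in\mathbb R^m$ and a constant drive $d_i$, with baseline value zero. Exactly one cell is active at a time, and

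$$
\dot y_i=\begin{cases}f_A(y_i,d_i)&\text{if cell } i\text{ is active},\\ f_S(y_i,d_i)&\text{if cell } i\text{ is silent}.\end{cases}\tag{1}
$$

A silent cell escapes when $\varphi(y_i,d_i)$ rises to zero. It then becomes active, the previously active cell becomes silent, and all slow variables remain continuous. The dimension $m\ge1$ and the smooth functions $f_A,f_S,\varphi$ are arbitrary, but are the same for all cells. We call this system an *escape circuit*.

This is the usual singular description of relaxation oscillators with instantaneous Heaviside synapses of equal strength (cf. Rubin and Terman, 2012). The surface $\varphi=0$ represents the knee of the inhibited voltage nullsurface, or a synaptic threshold. Because the synapses are equal, $f_S$ does not depend on which cell is active.

**Splay states.** A *splay state* is a periodic solution at baseline drive in which the cells activate once per period, in the order $1,\dots,N$, with $y_{i+1}(t)=y_i(t-t_0)$ and period $Nt_0$. We require $\varphi<0$ throughout each silent phase except at its final instant, where $\nabla_y\varphi\cdot f_S>0$.

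Let $\Pi$ be the return map between successive escapes of cell 1. Let $\rho$ be the spectral radius of $D\Pi$ at the splay state. Throughout, *stable* means $\rho<1$.

### 2.2 Timing polynomials

By a *pair* we mean real polynomials $(p,q)$ with $q$ monic and $\deg p\le\deg q$. For $N\ge2$, define

$$
\chi(\mu)=\big(p(\mu)+(\mu-1)q(\mu)\big)^N-\mu\,p(\mu)^N.\tag{2}
$$

This polynomial is monic and vanishes at 1. Let $\rho(p,q)$ be the largest modulus of a root of $\chi(\mu)/(\mu-1)$, and call the pair stable if $\rho(p,q)<1$.

For a stable pair, $\chi'(1)=p(1)^{N-1}(Nq(1)-p(1))$ is positive, since $\chi/(\mu-1)$ is monic and has no root in $[1,\infty)$. Hence

$$
\kappa:=\frac{q(1)}{p(1)}\quad\text{is well defined, and}\quad p(1)^N(N\kappa-1)>0.\tag{3}
$$

Write $t_i$ for the active duration of cell $i$, $T=\sum_i t_i$ for the period, and $s_i=T-t_i$ for the silent duration. The symbol $\Delta$ before a duration denotes its change to first order in the drives.

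**Proposition 1.** *Each splay state has a pair $(p,q)$, with $\deg q=m-1$, such that $D\Pi$ has characteristic polynomial $\chi(\mu)/(\mu-1)$. If the state is stable, then it persists under small drives, and there is a constant $\beta$ such that $\Delta t_i=\kappa\Delta T+\beta d_i$ for every $i$.*

The proof is in Appendix A. If only cell 1 is driven, summing over $i$ gives $\Delta T=\beta d_1/(1-N\kappa)$. Therefore, for $j\ne1$,

$$
\Delta t_1=\big(1-(N-1)\kappa\big)\Delta T,\qquad \Delta t_j=\kappa\Delta T,\qquad \Delta s_j=(1-\kappa)\Delta T.\tag{4}
$$

We call the drive *effective* if $\beta\neq0$. In that case $\kappa$ determines the whole response pattern up to scale. *Independent active phase modulation* means $\kappa=0$, and *independent silent phase modulation* means $\kappa=1$.

## 3 Stability and phase-duration sensitivity

### 3.1 Main results

Fix $N\ge3$ and put

$$
\alpha=\frac\pi N,\qquad h_+=\frac{\tan\alpha}{2},\qquad h_-=h_+\tan^2\frac\alpha2 .
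$$

For $h=h_\pm$, consider the half-strip with one corner removed,

$$
Q(h)=\Big\{\tau:\ 0<\operatorname{Re}\tau<1,\ \operatorname{Im}\tau>0,\ |\tau+h\cot\alpha|>\frac h{\sin\alpha}\Big\}.
$$

Its vertices are $ih$, $\infty$, $1$ and $h\tan(\alpha/2)$, with angles $\pi-\alpha$, $0$, $\pi/2$ and $\pi/2$. There is a unique $R>1$ for which a conformal map $\Psi$ from $\{|z|<R,\ \operatorname{Im}z<0\}$ onto $Q(h)$ sends $0,1,R,-R$ to these vertices, respectively. Indeed, the cross-ratio $((R+1)/(R-1))^2$ of the marked half-disc takes each value in $(1,\infty)$ exactly once. Denote this radius by $R_\pm$, and set

$$
\rho_N^\pm=1/R_\pm\in(0,1).
$$

**Theorem 2 (fastest recovery).** *Consider escape circuits of $N\ge3$ cells, with $m$ unrestricted.*

*(a) Every splay state has $\rho\ge\rho_N^+$.*

*(b) If a stable splay state has $\kappa<1/N$, then $N$ is odd and $\rho\ge\rho_N^-$.*

*(c) Both bounds are sharp. Among stable splay states with effective drive, the infimum of $\rho$ over those with $\kappa>1/N$ is $\rho_N^+$. For odd $N$, the infimum over those with $\kappa<1/N$ is $\rho_N^-$.*

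*(d) As $N\to\infty$,*

$$
1-\rho_N^+\sim\frac{\pi^2}{2N},\qquad 1-\rho_N^-\sim\frac{\pi^4}{8N^3}.
$$

**Theorem 3 (attainable responses).** *For $N\ge3$, the set of values of $\kappa$ attained by stable splay states of escape circuits with effective drive is $(1/N,\infty)$ if $N$ is even, and $\mathbb R\setminus\{1/N\}$ if $N$ is odd.*

In particular, $\kappa=1$ is always attainable, whereas $\kappa=0$ is attainable exactly for odd $N$. Even circuits cannot come close to independent active phase modulation. They have $(N-1)\kappa>1/2$, so (4) gives

$$
\sum_{j\ne1}|\Delta t_j|>|\Delta t_1|
$$

whenever an effective drive is applied to cell 1 alone.

### 3.2 The lower bounds

The following two lemmas are proved in Appendix B. A meromorphic function is *real* if it commutes with complex conjugation.

**Lemma 4.** *Let $H$ be real and meromorphic in $|z|<R$, where $R>1$, with $H(0)=0$ and $H(1)=1$. Suppose that $G(z)=H(z)^N/z$ equals 1 only at $z=1$, and that $G'(1)\ne0$. Then $R\le R_+$. If $G'(1)<0$, then also $R\le R_-$.*

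**Lemma 5.** *There is a function satisfying the hypotheses of Lemma 4 with $R=R_+$ and $G'(1)>0$. For odd $N$, there is also one with $R=R_-$ and $G'(1)<0$.*

*Proof of Theorem 2(a,b).* We may assume $\rho<1$. Take the pair from Proposition 1, write $\mu=1/z$, and define

$$
H(z)=\frac{p(\mu)}{p(\mu)+(\mu-1)q(\mu)}.\tag{5}
$$

Comparing degrees gives $H(0)=0$. Also $H(1)=1$ and $H'(1)=\kappa$, so $G'(1)=N\kappa-1\ne0$. By (2),

$$
1-G(z)=\frac{\chi(\mu)}{\big(p(\mu)+(\mu-1)q(\mu)\big)^N}.
$$

Choose any finite $R>1$ with $R\rho<1$. For $0<|z|<R$, the numerator vanishes only at $z=1$. Moreover, $G(0)=0$. Thus Lemma 4 applies for every such $R$, which gives both bounds. For even $N$, (3) forces $\kappa>1/N$. ∎

### 3.3 Circuits that approach the bounds

Essentially every stable pair comes from a circuit, as we prove in Appendix C.

**Lemma 6.** *Let $N\ge2$ and let $(p,q)$ be a stable pair. There are escape circuits with $m=\deg q+3$ whose splay states are stable, have effective drive, have the same $\kappa$ as the pair, and have $\rho$ arbitrarily close to $\rho(p,q)$.*

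*Proof of Theorem 2(c).* Take $H$ from Lemma 5 and fix $1<R'<R_\pm$. Let $B(z)=\prod_j(1-z/z_j)$, where the $z_j$ are the poles of $H$ in $|z|\le R'$, counted with multiplicity. Then $A=BH/z$ is real and holomorphic near that closed disc, and $A(z_j)\neq0$. The function

$$
B^N-z^{N-1}A^N=B^N(1-G)
$$

has exactly one zero in the closed disc, a simple zero at 1.

Let $A_n$ be the $n$th Taylor polynomial of $A$, adjusted by a constant so that $A_n(1)=B(1)$. Then $A_n\to A$ uniformly near the closed disc. By Rouché's theorem, for large $n$ the polynomial $B^N-z^{N-1}A_n^N$ also has only the simple zero at 1 there.

Choose $r\ge\max(\deg A_n,\deg B)$, and put

$$
p(\mu)=\mu^rA_n(1/\mu),\qquad q(\mu)=\frac{\mu^{r+1}B(1/\mu)-p(\mu)}{\mu-1}.
$$

Since $A_n(1)=B(1)$ and $B(0)=1$, the quotient $q$ is a monic polynomial of degree $r$. With $z=1/\mu$,

$$
\chi(\mu)=\mu^{N(r+1)}\big(B(z)^N-z^{N-1}A_n(z)^N\big).
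$$

Hence $\rho(p,q)\le1/R'$.

The function (5) for this pair is $zA_n/B$. Therefore $N\kappa-1\to G'(1)$, and $N\kappa-1$ has the required sign for large $n$. Apply Lemma 6 and let $R'\uparrow R_\pm$. ∎

Theorem 2(d) is proved in Appendix D.

### 3.4 Independent phase modulation

One additional, slowly relaxing variable lets us move $\kappa$ anywhere on its own side of $1/N$.

*Proof of Theorem 3.* The restrictions on $\kappa$ follow from (3). Conversely, let $\kappa$ be any value in the stated set. By Theorem 2(c), there is a stable pair $(p,q)$ whose value $\kappa_0=q(1)/p(1)$ lies on the same side of $1/N$. For $\delta>0$, define

$$
p_\delta=(\mu-1+\delta)p,\qquad q_\delta=(\mu-1+\delta)q+\delta(\kappa-\kappa_0)p.
$$

This is a pair with $q_\delta(1)/p_\delta(1)=\kappa$. Its polynomial $\chi_\delta$ tends to $(\mu-1)^N\chi$ as $\delta\to0$. Thus all but $N+1$ of its roots tend to points inside the unit circle.

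To locate the others, put $\mu=1+\delta\zeta$. Locally uniformly in $\zeta$,

$$
p_\delta=\delta p(1)(\zeta+1)+O(\delta^2),\qquad
(\mu-1)q_\delta=\delta^2p(1)\zeta(\kappa_0\zeta+\kappa)+O(\delta^3).
$$

Substituting into (2) gives

$$
\frac{\chi_\delta(1+\delta\zeta)}{\delta^{N+1}p(1)^N}\longrightarrow
\zeta(\zeta+1)^{N-1}\big[(N\kappa_0-1)\zeta+N\kappa-1\big].
$$

The simple root $\zeta=0$ corresponds to the exact root $\mu=1$. The other $N$ limiting roots are negative. By Hurwitz's theorem, the corresponding roots of $\chi_\delta$ satisfy $|\mu|<1$ for small $\delta$. The new pair is therefore stable, and Lemma 6 completes the proof. ∎

**The triphasic case.** The singular model of Yu et al. corresponds to $q=1$ and $p=1+f'$, where $f'>0$ is the slope of the silent duration as a function of the preceding active duration. For $N=3$ we get $\chi(-1)=2(f')^3+6f'>0$. There is thus a multiplier below $-1$, in agreement with their instability result.

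In contrast, the pair $(3/4,1)$ has $\chi=(\mu-1)(\mu+1/8)^2$ and $\kappa=4/3$. Starting from this pair, the preceding proof yields a stable triphasic circuit with independent silent phase modulation and four slow variables per cell.

## 4 Discussion

The following table summarizes our results for stable splay states of escape circuits with $N\ge3$.

| Response class | Independent modulation in this class | Possible sizes | Infimum of $\rho$ over the class | Best recovery time in cycles, $N\to\infty$ |
|---|---|---|---|---|
| $\kappa>1/N$ | silent phases | all $N$ | $\rho_N^+$ | $\sim2N/\pi^2$ |
| $\kappa<1/N$ | active phases | odd $N$ | $\rho_N^-$ | $\sim8N^3/\pi^4$ |

**Circuit size and symmetry.** Both assumptions are needed for a positive lower bound. For $N=2$, the pair $(1,1)$ has $\chi=\mu(\mu-1)$, so Lemma 6 gives circuits with arbitrarily small $\rho$. The difference between two and three cells observed by Yu et al. therefore persists over all cell models, as a limit on the recovery rate.

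For nonidentical cells, the calculation in Appendix A gives

$$
\chi=\prod_i\big(p_i+(\mu-1)q_i\big)-\mu\prod_ip_i .
$$

One pacemaker with pair $(0,1)$, together with $N-1$ cells with pair $(1,1)$, gives $\chi=(\mu-1)\mu^{N-1}$. The construction in Appendix C approximates each of these cells, so $\rho$ can again be arbitrarily small.

**Earlier work.** Return maps and bifurcations of particular three-cell models have been studied in detail (Rubin and Terman, 2012; Collens et al., 2020). Timme et al. (2004) found a speed limit for synchronization of pulse-coupled oscillators that arises from random connectivity. Our bound concerns a fixed architecture and holds over cells of every dimension. We know of no earlier bound of this kind for escape rhythms.

Bergweiler and Eremenko (2013, Theorem 1.5) solve the related extremal problem for holomorphic functions with a single zero and a single 1-point of different multiplicities. See Ji et al. (2026) for a recent use of covering maps in stabilization. Our $G$ may have any number of additional zeros and poles, but symmetry makes their orders divisible by $N$. This leads to a triangle with angles $\pi/N,\pi/N,0$, which is hyperbolic exactly when $N\ge3$.

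**Limitations.** All results concern the singular system (1) and its linearization. We have not proved persistence at finite timescale separation, and the bounds do not apply directly to the simulations of Yu et al. Our examples have designed kinetics, and their dimension may grow as the bounds are approached. For three cells, the first bound is mainly a qualitative obstruction, since the example above shows that $\rho_3^+\le1/8$. Finally, sharpness is proved over each response class in the table. The optimal $\rho$ at a prescribed value of $\kappa$, including 0 and 1, remains open.

## Appendix A. Derivation of the timing polynomials

Put $r=m-1$. Choose local coordinates $\xi\in\mathbb R^r$ on the escape surface, centered at the unperturbed escape point and depending smoothly on $d$. Suppose a cell escapes at $\xi$ and remains active for time $t_0+u$. By transversality, its next escape point $\xi'$ and the time $\mathcal T$ between the two escapes are smooth in $(\xi,u,d)$. To first order,

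$$
\xi'=M\xi+bu+b_dd,\qquad \mathcal T-Nt_0=c\xi+au+a_dd.\tag{6}
$$

Define

$$
q(\mu)=\det(\mu I-M),\qquad p(\mu)=a\,q(\mu)+c\operatorname{adj}(\mu I-M)\,b.\tag{7}
$$

For $r=0$, this means $q=1$ and $p=a$.

**Multipliers.** Set $d=0$. Let $x_i(n)$ be the shift in the time of the $n$th escape of cell $i$, and let $\xi_i(n)$ be its escape point. Then

$$
\begin{aligned}
\xi_i(n+1)&=M\xi_i(n)+bu_i(n),\\
x_i(n+1)&=x_i(n)+c\xi_i(n)+au_i(n),\\
u_i(n)&=x_{i+1}(n)-x_i(n),\qquad x_{N+1}(n):=x_1(n+1).
\end{aligned}\tag{8}
$$

At an escape of cell 1, the next escape point of a silent cell and the time remaining until it gets there are local coordinates for that cell's state. Thus $D\Pi$ is the map (8) modulo the common time shift, which is an eigenvector with eigenvalue 1.

Write (8) as $EX(n+1)=FX(n)$. The matrix $E$ differs from the identity in at most one off-diagonal entry, so $\det E=1$. The characteristic polynomial of (8) is therefore $\det(\mu E-F)$.

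Let $g=p/q$ and $S_\mu(x_1,\dots,x_N)=(x_2,\dots,x_N,\mu x_1)$. Taking the Schur complement of the $\xi$ block gives

$$
\det(\mu E-F)=q^N\det\big((\mu-1+g)I-gS_\mu\big)=q^N\big((\mu-1+g)^N-\mu g^N\big)=\chi(\mu).
$$

Removing the time shift divides this by $\mu-1$.

**Sensitivity.** A stable splay state persists under small drives by the implicit function theorem. On the perturbed orbit, (6) holds for cell $i$ with $\xi'=\xi$, $u=\Delta t_i$ and $\mathcal T-Nt_0=\Delta T$.

Multiply $(I-M)\xi=bu+b_dd_i$ by $c\operatorname{adj}(I-M)$, and substitute the result into $q(1)$ times the second equation of (6). This gives

$$
q(1)\Delta T=p(1)\Delta t_i+Cd_i,
$$

with $C$ independent of $i$. Dividing by $p(1)$ proves Proposition 1. ∎

## Appendix B. The extremal problem

### B.1 Two metrics

We use the classical Schwarz triangle function (Nehari, 1952, Chapter VI). Consider the hyperbolic triangle

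$$
\big\{\operatorname{Im}\tau>0,\ 0<\operatorname{Re}\tau<1,\ |\tau-\tfrac12|>1/(2\cos\alpha)\big\}.
$$

It has angles $\alpha,0,\alpha$ at $ih_+,\infty,1+ih_+$. Let $J$ map it conformally onto a half-plane, sending these vertices to $0,1,\infty$.

Reflections of the triangle tile the upper half-plane, and $J$ extends meromorphically to it. The extension omits 1, takes extended real values on all edges, has zeros and poles of order exactly $N$, and is locally injective elsewhere. Its fibres are the orbits of a group of hyperbolic isometries. As $\operatorname{Im}\tau\to\infty$, $J(\tau)-1$ is asymptotic to a nonzero multiple of $e^{i\pi\tau}$.

Consequently, $\sigma(J(\tau))|J'(\tau)|=1/\operatorname{Im}\tau$ defines a metric $\sigma(w)|dw|$. Writing $L(w)=\pi^{-1}\log(1/|w-1|)$, we have

$$
\sigma(w)\asymp|w|^{1/N-1}\quad(w\to0),\qquad
\sigma(w)\sim\frac1{\pi|w-1|L(w)}\quad(w\to1).\tag{9}
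$$

The set $(\mathbb R\cup\{\infty\})\setminus\{1\}$ is an open arc. Let $\ell(w)$ be the $\sigma$-length of its subarc from 0 to $w$. The left side, base and right side of the triangle map to $(0,1)$, $(-\infty,0)$ and $(1,\infty)$, respectively. The base has length

$$
\int_\alpha^{\pi-\alpha}\frac{d\theta}{\sin\theta}=2\log\cot\frac\alpha2=\log\frac{h_+}{h_-}.\tag{10}
$$

To reach $w>1$ from 0, the subarc must cross the whole image of the base. Hence

$$
\ell(w)=\log\frac{L(w)}{h_+}+o(1)\quad(w\uparrow1),\qquad
\ell(w)=\log\frac{L(w)}{h_-}+o(1)\quad(w\downarrow1).\tag{11}
$$

For the second metric, fix $h=h_\pm$, write $R_*=R_\pm$, and let $\Psi$ be the map from Section 3.1. Put $\lambda_*=|\Psi'|/\operatorname{Im}\Psi$. The intervals $(-R_*,0)$, $(0,1)$ and $(1,R_*)$ map into hyperbolic geodesics. By reflection, $\lambda_*$ extends to a smooth positive function on

$$
\Omega=\{|z|<R_*\}\setminus\{0,1\},
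$$

where it satisfies $\nabla^2\log\lambda_*=\lambda_*^2$.

Straightening the corners and reflecting gives, near 0 and 1 respectively,

$$
\frac{\Psi-ih}{\Psi+ih}=z^{1-1/N}F_0(z),\qquad e^{i\pi\Psi}=(1-z)F_1(z),\tag{12}
$$

with $F_0,F_1$ holomorphic and nonvanishing. It follows that

$$
\lambda_*(z)\asymp|z|^{-1/N}\quad(z\to0),\qquad
\lambda_*(z)\sim\frac1{\pi|z-1|L(z)}\quad(z\to1).\tag{13}
$$

The map $\Psi$ also extends across the closed semicircle with nonzero derivative, because the angles at $\pm R_*$ and at their images are right angles. Since $\operatorname{Im}\Psi=0$ there, $\lambda_*\to\infty$ uniformly as $|z|\to R_*$.

Finally, $\Psi$ maps $(0,1)$ monotonically onto the vertical ray above $ih$. By (12),

$$
\int_0^x\lambda_*(t)\,dt=\log\frac{\operatorname{Im}\Psi(x)}h=\log\frac{L(x)}h+o(1)\qquad(x\uparrow1).\tag{14}
$$

### B.2 Proof of Lemma 4

Take $h=h_+$ for the first assertion and $h=h_-$ for the second. Suppose that $R>R_*$, and put $\lambda=\sigma(G)|G'|$.

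Away from 0, all zeros and poles of $G$ have order divisible by $N$. Near any point other than 0 and 1, we can therefore write $G=J\circ\tau$, with $\tau$ holomorphic into the upper half-plane. Thus $\lambda=|\tau'|/\operatorname{Im}\tau$ is finite and continuous away from 0 and 1. It satisfies $\nabla^2\log\lambda=\lambda^2$ wherever it is positive.

At 0, the function $G$ has a zero of order $jN-1$ for some $j\ge1$. By (9),

$$
\lambda\asymp|z|^{j-1-1/N}=O(|z|^{-1/N}).
$$

At 1, we have $\lambda/\lambda_*\to1$, because $G'(1)\ne0$. Hence $U=\log(\lambda/\lambda_*)$ is bounded above on $\Omega$. Since $R>R_*$, it tends to $-\infty$ at the outer circle.

Where $U>0$, we have $\nabla^2U=\lambda^2-\lambda_*^2>0$. So $\max(U,0)$ is a bounded subharmonic function that vanishes near the outer circle. Its two isolated singularities are removable, and the maximum principle gives $U\le0$.

Wherever $U$ is finite, we also have $\nabla^2U=\lambda_*^2(e^{2U}-1)\ge2\lambda_*^2U$. By the strong maximum principle, the closed set $\{U=0\}$ is open in $\Omega$. It is not all of $\Omega$, so it is empty. Thus $\lambda<\lambda_*$, and

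$$
\liminf_{x\uparrow1}\int_0^x(\lambda_*-\lambda)\,dt>0.\tag{15}
$$

On the other hand, $G$ maps $[0,x]$ to a path in $(\mathbb R\cup\{\infty\})\setminus\{1\}$ that starts at 0. Its length $\int_0^x\lambda\,dt$ is at least $\ell(G(x))$. As $x\uparrow1$, we have $L(G(x))/L(x)\to1$. If $G'(1)<0$, then $G(x)$ approaches 1 from above. Using (11) and $h_-<h_+$, we obtain for either assertion

$$
\int_0^x\lambda\,dt\ge\log\frac{L(x)}h+o(1).
$$

Together with (14), this contradicts (15). ∎

### B.3 Proof of Lemma 5

For $h=h_+$, the point $ih$ is a zero of $J$. Put $G=J\circ\Psi$.

For $h=h_-$, let $N$ be odd. The $2N$ edges meeting at $ih_+$ are alternately copies of the triangle's left side and of its base. The downward edge is $N$ steps from the upward one, so it is a copy of the base. By (10), it ends at $ih_-$, which is therefore a pole of $J$. Put $G=1/(J\circ\Psi)$.

In both cases $ih$ is a vertex of the tiling. Every geodesic through it that makes a multiple of the angle $\alpha$ with the imaginary axis is a reflection line of the tiling, and so is $\operatorname{Re}\tau=1$. Hence $J$ takes extended real values on all three geodesic sides of $Q(h)$.

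By reflection, $G$ extends to a real meromorphic function on $\Omega$. Locally it is $J$ or $1/J$ composed with a conformal map into the upper half-plane. It therefore omits 1 on $\Omega$, and its zeros and poles there have order $N$.

By (12), $G$ extends to 0 with a zero of order $N-1$, and $G-1$ extends to 1 with a simple zero. For $x$ just below 1, we have $0<J(\Psi(x))<1$. So $G'(1)>0$ in the first case and $G'(1)<0$ in the second.

All zeros and poles of $zG$ in the disc now have order $N$. Thus $zG=H^N$ for a unique meromorphic $H$ with $H(1)=1$. This $H$ vanishes at 0, and it is real by uniqueness. ∎

## Appendix C. Construction of the cells

We prove Lemma 6.

**Linear data.** Replace $(p,q)$ by

$$
\big(\mu^2p+(-1)^r\delta(1-\mu),\ \mu^2q\big),\qquad r=\deg q+2,
$$

where $\delta>0$ is small. This preserves $\kappa$. The new polynomial (2) tends to $\mu^{2N}\chi$ as $\delta\to0$, so $\rho$ changes arbitrarily little. The new pair, again written $(p,q)$, satisfies $(-1)^r(p(0)-q(0))=\delta$.

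Let $M$ be the companion matrix of $q$, and let $b$ be the last coordinate vector, so that $\operatorname{adj}(\mu I-M)b=(1,\mu,\dots,\mu^{r-1})^{\mathsf T}$. Choose $a$ and $c$ so that (7) holds. Then

$$
p(\mu)-q(\mu)=\det\begin{pmatrix}a-1&-c\\ b&\mu I-M\end{pmatrix}.
$$

For $k\in\{1,2\}$, define

$$
Z_0=\begin{pmatrix}-k&0\\0&I\end{pmatrix},\qquad
Z_1=\begin{pmatrix}1-a&-c\\ b&M\end{pmatrix}.
$$

Setting $\mu=0$ above gives $\det Z_1=-\delta$. Thus both matrices have negative determinant.

**Vector fields.** Write $y=(\theta,\xi)\in\mathbb R\times\mathbb R^r$, and set

$$
f_S=(1,0),\qquad \varphi=\theta+d,\qquad t_0=2,\qquad s_0=2(N-1).
$$

Choose a smooth embedded arc $\gamma:[0,2]\to\mathbb R^{r+1}$ from $0$ to $(-s_0,0)$ whose initial and final velocities are the first columns of $Z_0$ and $Z_1$. The set of completions of a given nonzero vector to a negatively oriented basis is connected. We can therefore complete $\gamma'(t)$ to a smooth invertible matrix $[\gamma'(t),V(t)]$ that equals $Z_0$ at $t=0$ and $Z_1$ at $t=2$.

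Extend $\gamma$ and $V$ slightly beyond the endpoints. Then $\Gamma(t,\xi)=\gamma(t)+V(t)\xi$ is a diffeomorphism on a neighborhood of $[0,2]\times\{0\}$. Let $f_A$ be the image of $\partial/\partial t$ under $\Gamma$, cut off smoothly away from the arc.

Following $\gamma$ for time 2 and then $f_S$ for time $s_0$ closes an orbit of period $2N$. Its shifts by multiples of 2 form a splay state.

At $d=0$, a cell that escapes at $(0,\xi)$ and stays active for time $2+u$ reaches, to first order,

$$
\Gamma(2+u,\xi)=\big(-s_0+(1-a)u-c\xi,\ M\xi+bu\big).
$$

Its silent duration is then $s_0+(a-1)u+c\xi$. This gives (6) with the prescribed $M,b,c,a$.

**Drive.** With drive $d$, the escape point is $(-d,\xi)$, which equals $\Gamma(d/k,\xi)$ to first order. Writing $\tilde u=u+d/k$, we obtain

$$
\xi'=M\xi+b\tilde u,\qquad \mathcal T-2N=c\xi+a\tilde u-(1+1/k)d.
$$

The elimination in Appendix A now gives $\beta=((k+1)\kappa-1)/k$. This is nonzero for at least one $k\in\{1,2\}$. ∎

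These circuits are the formal singular limits of cells with a cubic voltage equation, in which the drive is an ordinary applied current:

$$
\begin{aligned}
\epsilon\dot v_i&=v_i-\tfrac13v_i^3+\theta_i+d_i+\tfrac23+g_I\Big(1-\sum_{j\ne i}\Theta(v_j)\Big),\\
\dot y_i&=\Theta(v_i)f_A(y_i)+\big(1-\Theta(v_i)\big)f_S(y_i).
\end{aligned}
$$

Here $\Theta$ is the Heaviside function. For large $g_I$, an uninhibited cell stays on the right branch along $\gamma$. Under inhibition from one cell, the left knee is at $\theta+d=0$ and the right knee is at $\theta+d=-4/3$. Since $s_0>4/3$, each intrinsic escape forces the active cell down.

## Appendix D. Asymptotics of the constants

Let $\Lambda(R)$ be the extremal distance between $[-R,0]$ and $[1,R]$ in the half-disc. The map $((R+z)/(R-z))^2$ takes the half-disc to a half-plane, and these sides to $[0,1]$ and $[P,\infty]$, where $P=((R+1)/(R-1))^2$. The standard estimate for the Teichmüller ring (Ahlfors, 1973, Chapter 4) gives

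$$
16(P-1)\le e^{\pi\Lambda(R)}\le16P.\tag{16}
$$

Fix $h=h_\pm$. The full half-strip, with marked points $ih,\infty,1,0$, corresponds to the radius $R_0=e^{\pi h}$ under the map

$$
z\longmapsto-\frac i\pi\log\frac{R_0(1-z)}{R_0^2-z}.
$$

The left boundary of $Q(h)$ is a Lipschitz graph $x=x_0(y)$ with $0\le x_0\le h\tan(\alpha/2)$ and $|x_0'|\le\tan\alpha$. Hence

$$
x+iy\longmapsto\frac{x-x_0(y)}{1-x_0(y)}+iy
$$

is a $(1+O(1/N))$-quasiconformal map from $Q(h)$ onto the half-strip that matches the marked points. It follows that $\Lambda(R_\pm)=(1+O(1/N))\Lambda(R_0)$.

By (16), $\Lambda(R_0)$ tends to infinity and is $O(\log N)$. Thus $\Lambda(R_\pm)-\Lambda(R_0)\to0$. A second use of (16) gives $R_\pm-1\sim R_0-1$, so

$$
1-\rho_N^\pm\sim\pi h_\pm .
$$

Since $h_+\sim\pi/(2N)$ and $h_-\sim\pi^3/(8N^3)$, Theorem 2(d) follows. ∎
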